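# A partitioning method with polynomially many cycles for convex programs with small blocks and a fixed number of coupling variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoriadis showed that a convex program with $k$ linearly constrained blocks and $n_0$ coupling variables is solved in finitely many partitioning cycles if the active constraints are linearly independent. We give a method which needs no such hypothesis and whose number of cycles is bounded in terms of the dimensions alone. The terms of the objective may be arbitrary convex, continuously differentiable functions defined on the whole space. The feasible set is assumed bounded, and subproblems are solved exactly.

One cycle minimizes a weighted sum of copies of the blocks, each held in a linear manifold and freed of its inequalities. For fixed $n_0$ and blocks of bounded size, an exact solution is found in $O(k^{n_0}\log^{2n_0-1}k)$ cycles, together with polynomially many uncoupled block problems and problems with a linear objective. The original method can need $2^k-1$ cycles when $n_0=2$. For $n_0=1$, our number of subproblems is optimal up to a factor $O(\log k)$ among deterministic methods using the same subproblems.

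## 1. Introduction

Many large programs fall apart into small independent problems once a few coupling variables $y\in\mathbb R^{n_0}$ are fixed. Grigoriadis [1], extending Rosen [2], treated such programs with a general convex objective. A cycle of his method solves the $k$ block problems at the current $y$, holds their active constraints as equations, and minimizes over the resulting face. His theorem 4.1 states that an optimum is reached in finitely many cycles, under a constraint qualification and linear independence of the active constraints. The proof shows only that no face is repeated, so the bound it gives is exponential in $k$.

Much more is now known for special objectives. For polyhedral functions, Ruszczyński [3] obtained finite termination without nondegeneracy assumptions. Megiddo's multidimensional search [4] led to linear time algorithms for several linear and separable quadratic problems with coupling of fixed dimension (Zemel [5], Megiddo and Tamir [6]). Del Pia [7] treats two-stage mixed-integer quadratic programs. Linear programming itself is now known to be strongly polynomial, by a 2026 result of OpenAI which is described and improved in [8]. These results use the algebraic form of the objective.

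For a general convex objective, generalized Benders decomposition [9] gives approximate solutions. Bounds on the time needed to identify the active set, such as those in [10], involve curvature and the size of the multipliers. The best bounds known to us which are independent of the objective come from randomized pivoting (Kalai [11], Matoušek, Sharir and Welzl [12], Gärtner [13]; see also Hansen and Zwick [14]). For $k$ blocks of bounded size they give $\exp(O(\sqrt k))$ at best, however small $n_0$ is. Enumeration of the active sets is no help, since section 5 shows that exponentially many can occur as $y$ ranges over a disc.

We prove a bound which is polynomial in $k$ for fixed $n_0$ and bounded block size. Let $N$ be the total number of sets of constraints which lie in one block and whose size exceeds the number of variables of that block by at most one. Theorem 4.1 solves the problem exactly with

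$$\bigl(Cn_0N\log^2(n_0N)\bigr)^{n_0}$$

subproblems, where $C$ is an absolute constant. The feasible set must be bounded, and the terms of the objective must be convex and continuously differentiable on the whole space. No strict convexity, nondegeneracy, constraint qualification or condition number enters.

The method gives a weight to each possible manifold of each block and minimizes the weighted sum of the corresponding objectives. Geometrically, the weights form a product of simplices, and a correct choice of manifolds is an unknown vertex of this polytope. The direction from the weighted minimizer to an optimal $y$ determines a hyperplane which separates the current weights from that vertex (theorem 3.1). The direction can be estimated by solving problems with one coupling variable fewer.

This separation property is the new ingredient. The recursive test of a hyperplane is Megiddo's [4]. The search for an integral point by cuts and reductions of dimension follows Grötschel, Lovász and Schrijver [15] and Jiang [16]. The rounding in section 6 is that of Frank and Tardos [17].

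Our cycle is not identical to that of [1]. It contains no block inequalities, but it has up to $N$ weighted copies of blocks in place of $k$ blocks, and its solution may be infeasible. For this reason the objective must be defined everywhere, which [1] does not require. The pivoting methods above do not use weighted copies either. Our bound is exponential in $n_0$, and $N$ may be exponential in the dimension of a single block.

The problem is stated in section 2, the method is developed in section 3, and the main theorem is proved in section 4. Section 5 gives two lower bounds. Section 6 shows that the work between subproblems can also be made polynomial. Auxiliary lemmas are collected in two appendices.

## 2. The nonlinear problem (P)

Let $x_j\in\mathbb R^{n_j}$ for $j=1,\dots,k$ and $y\in\mathbb R^{n_0}$, all dimensions being positive. Write $x=(x_1,\dots,x_k)$ and $n=\sum_{j\ge1}n_j$. Let $B_j,D_j,h_j$ have $m_j$ rows, and put

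$$f(x,y)=f_0(y)+\sum_{j=1}^k f_j(x_j,y),\tag{2.1}$$

$$S=\{(x,y)\mid y\in Y;\ B_jx_j+D_jy\le h_j,\ j=1,\dots,k\}.\tag{2.2}$$

**P:** Find a point which minimizes $f$ on $S$.

We assume throughout:

**(H1)** The functions $f_0,\dots,f_k$ are convex and continuously differentiable on their whole spaces.

**(H2)** The set $Y$ is closed and convex, and $S$ is nonempty and bounded.

The size of the block structure is measured by

$$N=\sum_{j=1}^k\sum_{i=0}^{n_j+1}\binom{m_j}{i}\ \le\ \sum_{j=1}^k\min\{2^{m_j},(m_j+1)^{n_j+1}\}.\tag{2.3}$$

By (H2), $m_j>n_j$. Hence $k$, $n$ and $\sum_jm_j$ are at most $N$.

A *flat* is an affine subspace $A\subseteq\mathbb R^{n_0}$. Let $S_A=\{(x,y)\in S\mid y\in A\}$, and let $P(A)$ be the problem of minimizing $f$ on $S_A$. We call $y$ *optimal for* $A$ if it is the $y$-part of a solution of $P(A)$. Two of our three subproblems can be stated at once.

**PI(y):** For fixed $y$, minimize each $f_j(\cdot,y)$ subject to $B_jx_j\le h_j-D_jy$.

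**Linear problem:** Minimize a given linear function on $S_A$, or report that $S_A$ is empty.

As in [1], subproblems are taken to be solved exactly, although this may require an infinite process. When a subproblem has several solutions, any one may be returned.

We make one normalization. Choose $\rho$ with $\|(x,y)\|\le\rho$ on $S$. If no such number is known, it is obtained from $2(n+n_0)$ preliminary linear problems. Intersect $Y$ with $[-\rho,\rho]^{n_0}$, and add $(\max\{0,\|x_j\|^2-\rho^2\})^2$ to $f_j$ for $j\ge1$. This preserves (H1), (H2), the set $S$ and the values of $f$ on $S$. From now on $Y$ is compact, and each $f_j(\cdot,y)$ has bounded level sets.

A prime denotes transposition, a dagger the pseudoinverse, and a dot the scalar product.

## 3. The method

Let $\mathcal I_j$ be the family of index sets $I\subseteq\{1,\dots,m_j\}$ for which the corresponding rows $B_{jI}$ of $B_j$ are linearly independent. It includes the empty set. For $I\in\mathcal I_j$ define

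$$\psi_{jI}(y)=\min\{f_j(x_j,y)\mid B_{jI}x_j+D_{jI}y=h_{jI}\}.\tag{3.1}$$

The equations are solvable for every $y$. We eliminate them as in [1]:

$$x_j=B_{jI}^\dagger h_{jI}-R_{jI}y+p,\qquad R_{jI}=B_{jI}^\dagger D_{jI},\qquad p\in\ker B_{jI}.\tag{3.2}$$

For $I=\emptyset$ this reads $x_j=p$, with $R_{jI}=0$.

**Lemma 3.1:** *The function $\psi_{jI}$ is finite, convex and differentiable. If $\hat x_j$ attains the minimum in (3.1) at $\hat y$, then*

$$\nabla\psi_{jI}(\hat y)=\nabla_yf_j(\hat x_j,\hat y)-R_{jI}'\nabla_xf_j(\hat x_j,\hat y).\tag{3.3}$$

*Proof:* The minimum is attained because the level sets are bounded. After the substitution (3.2), $f_j$ is convex in $(p,y)$, so its minimum over $p$ is convex in $y$. Moreover,

$$\psi_{jI}(y)\le f_j(\hat x_j-R_{jI}(y-\hat y),y),$$

with equality at $\hat y$. Every subgradient of $\psi_{jI}$ at $\hat y$ must therefore equal the gradient of the right side there, which is (3.3). □

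**Definition 3.1:** Let $\nu=\sum_j|\mathcal I_j|\le N$. The set of *weights* is

$$\Lambda=\Bigl\{\lambda\in\mathbb R^\nu\ \Big|\ \lambda\ge0;\ \sum_{I\in\mathcal I_j}\lambda_{jI}=1,\ j=1,\dots,k\Bigr\}.$$

For $\lambda\in\Lambda$ put

$$\Psi_\lambda(y)=f_0(y)+\sum_{j=1}^k\sum_{I\in\mathcal I_j}\lambda_{jI}\psi_{jI}(y).\tag{3.4}$$

The vertices of $\Lambda$ are the zero-one vectors which select one set $I$ in each block. □

Our third subproblem is the *weighted manifold problem*.

**MP(λ, A):** Find a minimizer $\hat y$ of $\Psi_\lambda$ on $Y\cap A$, together with minimizers in (3.1) at $\hat y$.

Solving one such problem will be called a *cycle*. By (3.2), it amounts to minimizing a continuously differentiable convex function of $y$ and of one vector $p$ for each pair $(j,I)$, under the sole condition $y\in Y\cap A$. Copies of weight zero are minimized afterwards with $y=\hat y$. Formula (3.3) then supplies the vectors

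$$g_{jI}=\nabla\psi_{jI}(\hat y).$$

Dependent active rows are dealt with by means of a list of hyperplanes which does not involve $f$.

**Definition 3.2:** For each minimal linearly dependent set of rows of some $B_j$, choose a nonzero vector $u$ supported on that set with $u'B_j=0$. If $u'(h_j-D_jy)$ is not constant on $A$, its zero set in $A$ is a *critical hyperplane* of $A$. □

A minimal dependent set has at most $n_j+1$ elements. Thus $A$ has at most $N$ critical hyperplanes.

**Lemma 3.2:** *Suppose that $S_A\ne\emptyset$ and that no point optimal for $A$ lies on a critical hyperplane of $A$. Then $\Lambda$ has a vertex $\sigma^*$ such that every minimizer of $\Psi_{\sigma^*}$ on $Y\cap A$ is optimal for $A$.*

*Proof:* Among the solutions of $P(A)$ choose one, $\bar z=(\bar x,\bar y)$, with the largest number of active block constraints. Let $J_j$ be its active set in block $j$. Let $I_j$ be a maximal subset of $J_j$ belonging to $\mathcal I_j$, and let $\sigma^*$ select $I_1,\dots,I_k$. Put

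$$Q=\{(x,y)\mid y\in Y\cap A;\ B_{jI_j}x_j+D_{jI_j}y=h_{jI_j},\ j=1,\dots,k\}.$$

We first show that all rows in $J_j$ are active throughout $Q$. If $i\in J_j\setminus I_j$, then $I_j\cup\{i\}$ contains a minimal dependent set, whose vector $u$ has $u_i\ne0$. For every $(x_j,y)$,

$$u'(h_j-B_jx_j-D_jy)=u'(h_j-D_jy).\tag{3.5}$$

The left side vanishes at $\bar z$. Since $\bar y$ lies on no critical hyperplane, the right side is constant on $A$, and hence zero there. On $Q$ the rows in $I_j$ are active, so (3.5) makes row $i$ active as well.

The remaining inequalities are strict at $\bar z$. Hence $\bar z$ is a local, and by convexity a global, minimizer of $f$ on $Q$.

Now let $\tilde y$ minimize $\Psi_{\sigma^*}$ on $Y\cap A$. Together with minimizers in (3.1), it gives a minimizer $\tilde z$ of $f$ on $Q$. The function $f$ is constant on the segment from $\bar z$ to $\tilde z$. If $\tilde z$ violated a block inequality, the last feasible point of this segment would solve $P(A)$ and have more active constraints than $\bar z$. Therefore $\tilde z$ is feasible and solves $P(A)$. □

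**Theorem 3.1:** *Under the hypotheses of lemma 3.2, fix $\sigma^*$ and a minimizer $y^*$ of $\Psi_{\sigma^*}$ on $Y\cap A$. Let $\lambda\in\Lambda$, let $\hat y$ solve $MP(\lambda,A)$, and define $c\in\mathbb R^\nu$ by*

$$c_{jI}=g_{jI}\cdot(y^*-\hat y).\tag{3.6}$$

*Then $c\cdot(\sigma^*-\lambda)\le0$. The inequality is strict unless $\hat y$ is optimal for $A$.*

*Proof:* Since $\hat y$ minimizes $\Psi_\lambda$ on a convex set containing $y^*$, we have $\nabla\Psi_\lambda(\hat y)\cdot(y^*-\hat y)\ge0$. Consequently

$$
\begin{aligned}
c\cdot(\sigma^*-\lambda)&=\bigl(\nabla\Psi_{\sigma^*}(\hat y)-\nabla\Psi_\lambda(\hat y)\bigr)\cdot(y^*-\hat y)\\
&\le\nabla\Psi_{\sigma^*}(\hat y)\cdot(y^*-\hat y)\\
&\le\Psi_{\sigma^*}(y^*)-\Psi_{\sigma^*}(\hat y)\le0.
\end{aligned}
$$

If equality holds throughout, $\hat y$ minimizes $\Psi_{\sigma^*}$ on $Y\cap A$, and lemma 3.2 applies. □

The vector $c$ is unknown, but each linear form in $c$ is a known affine function of $y^*$. The next lemma determines its sign.

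**Lemma 3.3:** *Let a point of $S_A$ be known. Let $a(y)$ be affine and not constant on $A$, and put $H=\{y\in A\mid a(y)=0\}$. By solving $P(H)$ and at most one linear problem, we obtain either a solution of $P(A)$, or a sign $s\in\{-1,1\}$ such that $s\,a(y)>0$ for every $y$ optimal for $A$.*

*Proof:* If $S_H$ is empty, $a$ has a constant nonzero sign on the convex set $S_A$. It can be read at the known point.

Otherwise let $z$ solve $P(H)$, and let $v$ minimize $\nabla f(z)\cdot v$ on $S_A$. If $\nabla f(z)\cdot(v-z)\ge0$, then $z$ solves $P(A)$. If not, $z$ does not solve $P(A)$, and the convex set

$$\{\zeta\in S_A\mid\nabla f(z)\cdot(\zeta-z)<0\}$$

contains $v$ and every solution of $P(A)$. This set misses $S_H$, because $z$ solves $P(H)$. So $a$ has a constant nonzero sign on it, which can be read at $v$. □

We refer to this procedure as a *test* of $a$, or of $H$.

## 4. The partitioning algorithm

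The following procedure solves $P(A)$. Each test calls the same procedure on a flat of dimension one less. Whenever a test produces a solution of $P(A)$, that solution is returned immediately. Put $\varepsilon=1/(8N^2)$.

**Step 0.** Find a point of $S_A$ by a linear problem. If there is none, report this and return. If $A=\{y\}$, solve $PI(y)$ and return the result.

**Step 1.** Test every critical hyperplane of $A$. Let $\Sigma$ be the set of all vertices of $\Lambda$.

**Step 2.** Let $\lambda$ be the centroid of $\operatorname{conv}\Sigma$, taken with respect to volume in its affine hull. Solve $MP(\lambda,A)$. For $z\in\mathbb R^\nu$, let $\gamma(z)$ be the orthogonal projection of

$$\sum_{j,I}(z_{jI}-\lambda_{jI})\,g_{jI}$$

on the linear subspace parallel to $A$. If $\gamma(\sigma)=0$ for all $\sigma\in\Sigma$, solve $PI(\hat y)$ and return the result.

**Step 3.** Among the vectors $\gamma(\sigma)$, $\sigma\in\Sigma$, choose a basis $\gamma_1,\dots,\gamma_r$ of their span whose parallelepiped has the largest volume. For $z$ in the affine hull of $\Sigma$ write $\gamma(z)=\sum_l\alpha_l(z)\gamma_l$. Consider the unknown numbers

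$$w_l=\gamma_l\cdot(y^*-\hat y),\qquad l=1,\dots,r,$$

with $y^*$ as in theorem 3.1. By tests, find their signs, find one of largest absolute value, and estimate the ratios of the others to it by bisection. This gives a vector $\tilde w$ with

$$\|\tilde w\|_\infty=1,\qquad\bigl\|\tilde w-w/\|w\|_\infty\bigr\|_\infty\le\varepsilon/n_0.\tag{4.1}$$

**Step 4.** Put $\ell(z)=\sum_l\alpha_l(z)\tilde w_l$. Delete from $\Sigma$ every $\sigma$ with $\ell(\sigma)>\varepsilon$, and go to step 2. □

Define

$$\tau=N(1+4\ln k),\qquad b=N+\tau n_0\bigl(2+\lceil\log_2(8n_0N^2)\rceil\bigr).\tag{4.2}$$

**Lemma 4.1:** *Suppose that the procedure is correct on flats of dimension less than $\dim A$. Then it is correct on $A$. Apart from the work inside its recursive calls, it performs at most $\tau$ cycles and $b$ tests.*

*Proof:* Returns from step 0 and from a test are correct. Suppose that step 1 is completed. By lemma 3.3, no point optimal for $A$ lies on a critical hyperplane. We may therefore fix $\sigma^*$ and $y^*$ as in theorem 3.1 for the rest of the call. Since $y^*$ is optimal for $A$, every sign given by a test is valid at $y^*$.

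*Step 3 can be carried out.* The $\gamma_l$ are independent and parallel to $A$. Hence every nontrivial linear combination of the functions $\gamma_l\cdot(y-\hat y)$ is nonconstant on $A$ and can be tested. Unless the call ends, $r$ tests give the signs of the $w_l$, which are nonzero. Another $r-1$ tests find the largest $|w_l|$. Each remaining ratio $|w_l|/\|w\|_\infty$ lies in $[0,1]$ and is located within $\varepsilon/n_0$ by $\lceil\log_2(n_0/\varepsilon)\rceil$ tests. Since $r\le n_0$, step 3 uses at most

$$n_0\bigl(2+\lceil\log_2(8n_0N^2)\rceil\bigr)\tag{4.3}$$

tests.

*The vertex $\sigma^*$ is never deleted.* Suppose that $\sigma^*\in\Sigma$ in step 2. Since $y^*-\hat y$ is parallel to $A$, theorem 3.1 gives

$$\gamma(\sigma^*)\cdot(y^*-\hat y)=c\cdot(\sigma^*-\lambda)\le0.\tag{4.4}$$

In step 3 this says that $\sum_l\alpha_l(\sigma^*)w_l\le0$. Cramer's rule and the maximality of the basis give $|\alpha_l(\sigma)|\le1$ for all $\sigma\in\Sigma$. Thus (4.1) yields $\ell(\sigma^*)\le r\varepsilon/n_0\le\varepsilon$.

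*A return from step 2 is correct.* In that case $\gamma(\sigma^*)=0$, so equality holds in (4.4). By theorem 3.1, $\hat y$ is optimal for $A$.

*There are at most $\tau$ cycles.* Let $V(\Sigma)$ be the normalized volume defined in appendix 1. By lemma A.2, it is at most $k^N$ initially, never increases, and is always at least one.

In step 4, $\ell$ is affine and $\ell(\lambda)=0$. If $\gamma_l=\gamma(\sigma)$ and $|\tilde w_l|=1$, then $|\ell(\sigma)|=1$. Lemma A.1 therefore applies to $\operatorname{conv}\Sigma$. It shows that step 4 either lowers the dimension of $\operatorname{conv}\Sigma$ or multiplies $V(\Sigma)$ by at most $3/4$.

The first case occurs at most $N-1$ times, and the second at most $\log_{4/3}k^N\le4N\ln k$ times. Hence step 2 is executed at most $\tau$ times. Step 1 uses at most $N$ tests, and (4.3) gives the bound $b$. □

**Theorem 4.1:** *Let (H1) and (H2) hold. After the normalization of section 2, the procedure applied to $A=\mathbb R^{n_0}$ returns an optimal solution of $P$ in at most*

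$$2\tau b^{\,n_0-1}$$

*cycles. It also solves at most $2b^{n_0}$ problems $PI$ and $4b^{n_0}$ linear problems. In particular, the total number of subproblems is at most $(Cn_0N\log^2(n_0N))^{n_0}$ for an absolute constant $C$.*

*Proof:* Correctness follows from lemma 4.1 by induction on $\dim A$. There are at most $b^i$ calls on flats of dimension $n_0-i$. Since $b\ge2$, there are at most $2b^{n_0}$ calls in all, and at most $2b^{n_0-1}$ on flats of positive dimension. Only the latter perform cycles, at most $\tau$ each.

Every call solves at most one problem $PI$. It accounts for at most two linear problems, one in its own step 0 and one in the test which invoked it. The last assertion follows from (4.2) and $k\le N$. □

**Remark 4.1:** Fix $n_0$. If the $m_j$ are bounded, then $N=O(k)$ and there are $O(k^{n_0}\log^{2n_0-1}k)$ cycles. If only the $n_j$ are bounded, (2.3) shows that the bound is still polynomial in the total number of constraints.

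**Remark 4.2:** When $n_0=1$, step 3 consists of a single test. The total number of subproblems is then $O(N\log 2k)$.

## 5. Lower bounds

We first show that a polynomial bound cannot be obtained by a closer analysis of the original algorithm.

**Theorem 5.1:** *For every $k$ there is a problem satisfying (H1) and (H2), with $n_0=2$, $n_j=3$ and $m_j=6$, on which the algorithm of [1, section 4] performs at least $2^k-1$ cycles from a suitable starting point. In these cycles the subproblems have unique solutions and the active constraints are linearly independent.*

*Proof:* Let $Y$ be the unit disc, let each $x_j$ range over $[0,1]^3$, and let $f_0=0$. We make the iterates run a binary counter.

Put $T=2^k-1$. For $0\le t\le T$ define binary digits $\beta_j(t)$ by $T-t=\sum_j2^{j-1}\beta_j(t)$. For $0\le t<T$ put

$$x_j^t=(t\bmod2,\ \beta_j(t),\ \beta_j(t+1)).$$

For a vertex $v=(\pi,\beta,\bar\beta)$ of the cube, let $s=(-1)^\pi$ and define

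$$L_{jv}(y)=2^{j-1}\beta\,\frac{1+sy_1}{2}+\Bigl(2^{j-1}\bar\beta+\frac1{2k}\Bigr)\frac{1-sy_1}{2}+\eta\,2^{j-1}\beta\,y_2,$$

where $\eta>0$. Write $L_j^t$ for this function when $v=x_j^t$. The gradient of $\sum_jL_j^t$ is

$$G_t=\bigl((-1)^t/4,\ \eta(T-t)\bigr).$$

Set $y^0=(1,0)$ and $y^{t+1}=-G_t/\|G_t\|$. Then $y^{t+1}$ is the unique minimizer of $\sum_jL_j^t$ on $Y$. The unit vectors $y^0,\dots,y^T$ are distinct, since their second coordinates are distinct.

As $\eta\to0$, we have $y^t\to((-1)^t,0)$, and hence

$$L_j^{t-1}(y^t)-L_j^t(y^t)\to\frac1{2k},\qquad1\le t<T.$$

Fix $\eta>0$ and $\kappa>0$ so that all these differences exceed $4\kappa$.

For a vertex $v$, let $\Delta_v$ be the affine function which equals $\|x_j-v\|_1$ on the cube. Let $F_j$ be the maximum of the affine functions

$$
\begin{aligned}
U_{jt}(x_j,y)&=L_j^t(y^t)+\kappa+\kappa\Delta_{x_j^t}(x_j)+M(y^t\cdot y-1),&&0\le t<T,\\
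E_{jv}(x_j,y)&=L_{jv}(y)-M\Delta_v(x_j),&&v\in\{0,1\}^3.
\end{aligned}
$$

At a point $(v,y^t)$, all these functions tend to $-\infty$ as $M\to\infty$, except $E_{jv}$ and, when $t<T$, $U_{jt}$. At $(x_j^t,y^t)$, the function $U_{jt}$ exceeds $E_{jx_j^t}$ by $\kappa$. At $(x_j^t,y^{t+1})$ with $t+1<T$,

$$U_{j,t+1}\le L_j^{t+1}(y^{t+1})+4\kappa<L_j^t(y^{t+1})=E_{jx_j^t}.$$

Thus for large $M$, and all $t<T$, the function $F_j$ equals $U_{jt}$ near $(x_j^t,y^t)$ and equals $E_{jx_j^t}$ near $(x_j^t,y^{t+1})$. Let $f_j$ be the convolution of $F_j$ with a smooth symmetric probability density of sufficiently small support. It is smooth and convex and retains these properties.

By convexity, $f_j\ge U_{jt}$, with equality at $(x_j^t,y^t)$. Hence $x^t$ is the unique solution of $PI(y^t)$. Its three active bounds in each block are independent and determine $x_j^t$.

The algorithm of [1] next minimizes $f(x^t,\cdot)$ on $Y$. This function is at least $\sum_jL_j^t$, with equality at $y^{t+1}$, so its unique minimizer is $y^{t+1}$. Each of these moves strictly decreases $f$. The algorithm therefore passes through all $T$ manifolds $x=x^t$ before it can stop.

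Finally, [1] requires some $D_j$ to be nonzero. Taking $x_1+(y_1,0,0)$ as the variable of the first block achieves this without changing the sequence $y^t$. □

On these problems $N=57k$, so the algorithm of section 4 needs $O(k^2\log^3k)$ cycles.

Next we show that remark 4.2 is nearly sharp. A *query* is a cycle, a problem $PI$, or an evaluation of the functions $f_j$ and their gradients at points with a common value of $y$. Each query *inspects* one value of $y$, either given or returned. Its answer may include values and gradients at any points with that $y$. Linear problems give no further information on $f$.

**Theorem 5.2:** *Let $n_0=1$ and $Y=[-1,1]$, and let each block have one variable, with $0\le x_j\le1$. A deterministic method which learns about $f$ only by queries, and solves $P$ whenever (H1) holds, makes at least $k$ queries in the worst case.*

*Proof:* Begin with $f_0=0$ and $f_j=x_j^2/2+y^2$. We alter at most one block per query. We keep all $f_j$ strongly convex, and keep the optimal value $y^*$ of $y$ interior to $Y$ and uninspected.

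A query which would not inspect $y^*$ is answered according to the current $f$. Otherwise choose an unaltered block $j$ and an open interval $J$ about $y^*$, interior to $Y$ and containing no inspected value. Let $\chi$ be smooth, equal to one near $(0,y^*)$, and compactly supported in $(-1,1)\times J$. Add

$$-\delta x_j(s+y-y^*)\chi(x_j,y),\qquad s\in\{-1,1\},\tag{5.1}$$

to $f_j$. For small $\delta>0$ the function remains strongly convex. Earlier answers remain valid, since they are determined by values and first order conditions at the inspected values of $y$.

At $y^*$ the unconstrained block minimizer is now $s\delta$. By (3.3), the derivative of $\psi_{j\emptyset}$ at $y^*$ changes by $-s\delta^2$. The functions belonging to the manifolds $x_j=0$ and $x_j=1$ are unchanged.

The minimum of block $j$ over $[0,1]$ is differentiable in $y$, by the argument of lemma 3.1. Its derivative at $y^*$ changes by $-\delta^2$ if $s=1$, and is unchanged if $s=-1$. Thus $s=-1$ leaves the optimum in place. The choice $s=1$ moves it to another point of $J$, since the optimality conditions outside $J$ are unchanged.

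If the query is a cycle on the whole line with $\lambda_{j\emptyset}>0$, take $s=-1$. Its solution then moves away from the optimum. In every other case take $s=1$. The query still inspects the old optimum, and the new one is uninspected.

After fewer than $k$ queries an unaltered block remains. Applying (5.1) to it with $s=1$ gives a second problem with the same answers and a different optimum. □

## 6. Computational aspects

Theorem 4.1 counts subproblems. Storing $\Sigma$ and computing its centroid may take exponential time. This can be avoided at the price of a larger exponent in the number of cycles.

We use the following case of [15, theorem 6.4.1]. Suppose that an unknown point $\sigma^*\in\{0,1\}^\nu$ is given by an oracle. For rational $\lambda$, the oracle either confirms that $\lambda=\sigma^*$ or returns a rational $\bar c$ with $\bar c\cdot\sigma^*<\bar c\cdot\lambda$. If the length of each answer is polynomially bounded in the length of the question, then $\sigma^*$ can be found deterministically with $\nu^{O(1)}$ questions and bit operations.

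**Theorem 6.1:** *Under (H1) and (H2), after the normalization of section 2, $P$ can be solved deterministically with $N^{O(n_0)}$ cycles, problems $PI$, linear problems and gradient evaluations, and $N^{O(n_0)}$ further arithmetic operations and comparisons.*

*Proof:* Keep step 0 and the tests of step 1, but do not form $\Sigma$. If the call has not ended, fix $\sigma^*$ and $y^*$ as before and run the algorithm just quoted. We answer its questions as follows, giving the same answer when a question is repeated.

If $\lambda\notin\Lambda$, a violated constraint of $\Lambda$ separates it from $\sigma^*$.

If $\lambda\in\Lambda$, solve $MP(\lambda,A)$ and test any hyperplane of $A$ through $\hat y$. Either this ends the call with a solution, or $\hat y$ is not optimal for $A$. In the latter case theorem 3.1 gives $c\cdot(\sigma^*-\lambda)<0$. For any rational $\omega$,

$$\omega\cdot c=\Bigl(\sum_{j,I}\omega_{jI}g_{jI}\Bigr)\cdot(y^*-\hat y).$$

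If this affine function of $y^*$ is constant on $A$, its value is zero. Otherwise one test gives its sign or ends the call.

Let $d$ be the least common denominator of the components of $\lambda$, and apply lemma A.3 with $W=\nu d$. The vector $d(\sigma^*-\lambda)$ is integral and has 1-norm at most $W$. So the resulting $\bar c$ satisfies $\bar c\cdot\sigma^*<\bar c\cdot\lambda$. Its length and the number of tests used are polynomial in the length of $\lambda$.

As long as the call continues, these are valid oracle answers. After $N^{O(1)}$ cycles and tests, either the call has ended or $\sigma^*$ is known. In the second case, $MP(\sigma^*,A)$ followed by $PI(\hat y)$ solves $P(A)$, by lemma 3.2.

The other work in a call consists of listing at most $N$ row sets and of linear algebra, and is polynomial in $N$ and $n_0$. The recursion has depth $n_0$, which gives the stated bounds. □

If $Y$ is a polyhedron, the linear problems are linear programs. By [8] each takes a number of arithmetic operations polynomial in its dimensions. The only nonlinear minimizations left are then the uncoupled block problems and the cycles.

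We do not know whether the exponent of $N$ must grow with $n_0$, or whether unweighted manifold problems would suffice. The method has not been tested numerically.

## Appendix 1: Two lemmas on volumes

We use two classical facts. Let $K$ be a compact convex set of dimension $q\ge1$, and let $\ell$ be affine, nonconstant on $K$, and zero at the centroid of $K$. Grünbaum's inequality [18] states that

$$\operatorname{vol}_q(K\cap\{\ell\le0\})\le(1-1/e)\operatorname{vol}_qK.$$

The Minkowski–Radon inequality (see [19]) states that $\max_K\ell\le q\,(-\min_K\ell)$.

**Lemma A.1:** *If, in addition, $q\le N$, $\max_K|\ell|\ge1$ and $\varepsilon=1/(8N^2)$, then*

$$\operatorname{vol}_q(K\cap\{\ell\le\varepsilon\})\le\tfrac34\operatorname{vol}_qK.$$

*Proof:* Let $p$ minimize $\ell$ on $K$, and put $a=-\ell(p)$. The Minkowski–Radon inequality gives $a\ge1/q$. The homothety with center $p$ and ratio $a/(a+\varepsilon)$ maps $K\cap\{\ell\le\varepsilon\}$ into $K\cap\{\ell\le0\}$. The required ratio of volumes is therefore at most

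$$(1+\varepsilon q)^q(1-1/e)\le e^{1/8}(1-1/e)<3/4.\qquad\square$$

Let $\Sigma\subset\mathbb Z^\nu$ be finite and nonempty, with affine hull of dimension $q$. Let $\mathcal L$ be the lattice of integer vectors parallel to this hull. The *normalized volume* of $\Sigma$ is

$$V(\Sigma)=\frac{q!\,\operatorname{vol}_q(\operatorname{conv}\Sigma)}{\det\mathcal L},$$

with $V=1$ for a single point. A potential combining volume and lattice determinant is used for a similar purpose in [16]. The following properties are standard.

**Lemma A.2:** *If $\emptyset\ne\Sigma_1\subseteq\Sigma$, then $1\le V(\Sigma_1)\le V(\Sigma)$. The vertex set of $\Lambda$ has normalized volume at most $k^N$.*

*Proof:* Monotonicity is clear when the affine hulls agree. Otherwise add to $\Sigma_1$ a point of $\Sigma$ at distance $\eta>0$ from its affine hull. The new convex hull is a pyramid, so the numerator of $V$ is multiplied by $\eta$. The new lattice contains the old one and an integer vector of height $\eta$ above it, so the denominator is multiplied by at most $\eta$. Thus $V$ does not decrease. Repeating this until the affine hulls agree proves monotonicity. Comparison with a single point gives $V\ge1$.

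The polytope $\Lambda$ is a product of standard simplices of dimensions $q_j=|\mathcal I_j|-1$, each of normalized volume one. Its normalized volume is therefore the multinomial coefficient $(\sum_jq_j)!/\prod_jq_j!$, which is at most $k^{\sum_jq_j}\le k^N$. □

## Appendix 2: Rounding a vector known only through signs

The construction below is that of Frank and Tardos [17]. We give the proof to show that it needs only signs of linear forms.

It uses simultaneous approximation [20]. For rational $\xi\in\mathbb R^\nu$ and rational $0<\theta<1$, one can find in polynomial time an integer $q$ and an integer vector $p$ with

$$1\le q\le2^{\nu^2}\theta^{-\nu},\qquad\|q\xi-p\|_\infty\le\theta.$$

**Lemma A.3:** *Let $c\in\mathbb R^\nu$ be unknown, and suppose that the sign of $\omega\cdot c$ can be requested for any rational $\omega$. Given a positive integer $W$, one can find an integer vector $\bar c$ such that*

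$$\operatorname{sign}(\omega\cdot\bar c)=\operatorname{sign}(\omega\cdot c)\quad\text{for all }\omega\in\mathbb Z^\nu\text{ with }\|\omega\|_1\le W.$$

*The numbers of requests and bit operations are polynomial in $\nu$ and $\log 2W$.*

*Proof:* Put $\theta=1/(4W)$, $\bar q=2^{\nu^2}\theta^{-\nu}$ and $c^1=c$. We construct vectors $c^i=M_ic$ with known integer matrices $M_i$, so that signs of linear forms in $c^i$ are available.

Stop if $c^i=0$. Otherwise find a coordinate attaining $\mu=\|c^i\|_\infty$, and its sign. By bisection find a rational $\xi$ within $\theta/\bar q$ of $c^i/\mu$ in the maximum norm. Simultaneous approximation gives $q\le\bar q$ and $p^i$ with

$$\|qc^i/\mu-p^i\|_\infty\le1/(2W).$$

In particular $\|p^i\|_\infty\le\bar q$. Set $c^{i+1}=qc^i-\mu p^i$. Since $\mu$ is a known signed coordinate of $c^i$, this defines $M_{i+1}$.

Wherever $c^i/\mu$ has a coordinate $0$ or $\pm1$, integrality forces the corresponding coordinate of $c^{i+1}$ to vanish. The support therefore shrinks strictly, and there are at most $\nu$ steps. The largest absolute value of an entry of $M_i$ grows by a factor of at most $2\bar q$ per step, so all numbers have polynomial length.

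For integral $\omega$ with $\|\omega\|_1\le W$,

$$q\,\omega\cdot c^i=\mu\,\omega\cdot p^i+\omega\cdot c^{i+1},\qquad|\omega\cdot c^{i+1}|\le\mu/2.$$

Hence $\omega\cdot c$ has the sign of the first nonzero integer among $\omega\cdot p^1,\omega\cdot p^2,\dots$, and is zero if there is none. These integers are at most $W\bar q$ in absolute value. Thus $\bar c=\sum_i(W\bar q+1)^{\nu-i}p^i$ has the required property. □
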